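# Learning the Optimal Nonlinear Filter with Receding-Horizon Policy Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that receding-horizon policy gradient (RHPG), a method designed for the Kalman filter, learns an asymptotically Bayes-optimal filter for smooth, invertible and detectable nonlinear systems, including chaotic ones. Let $\sigma$ be the noise level and $\epsilon$ the accuracy of each one-step subproblem. After $O(\log\sigma^{-1})$ steps, the mean-square error stays within a factor $1+O(\epsilon+\sigma^\beta)$ of that of the Bayes filter, where $\beta>0$. The learned filter propagates neither a covariance nor an ensemble. Under one-step detectability, its only memory is its own estimate. When the state stays near a compact set, $O(\epsilon^{-2})\,\mathrm{poly}(\sigma^{-1})$ scalar cost evaluations suffice, with no model and no initial observer. We also show that invertibility cannot be dropped.

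## 1. Introduction

The appeal of model-free policy gradient (PG) methods is greatest when the dynamics are nonlinear and only partly observed, since optimal designs are then hard to compute even from a model. Most of their theory concerns linear systems. For estimation, Zhang, Hu and Başar [1] introduced RHPG, which learns one filter update at a time while keeping the earlier updates fixed. Each stage is a convex problem, and for linear-Gaussian systems the stages converge to the Kalman filter [1, 2].

That argument uses a special fact: the Kalman estimate is a sufficient statistic, so minimizing today's error discards nothing needed tomorrow. In a nonlinear system the sufficient statistic is generally an entire conditional distribution. Even the extended Kalman filter, whose small-noise efficiency was studied by Picard [3], needs a data-dependent covariance. RHPG has no memory for a covariance, and its one-step cost gives no reward for storing one.

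Several lines of work bear on this difficulty. Stagewise optimization of filters of fixed order goes back to Pugachev [4]; see also [5]. Sun et al. [6] prove that stagewise training is consistent when the exact filter belongs to the trained class. Otherwise, they bound its error by the algorithm's own best stage losses. Bishop and Bonilla [7] prove that recurrent networks can approximate Bayes filters. For chaotic systems, Sanz-Alonso and Stuart [8] obtain an error of order $\sigma^2$ from a model-based observer, and Li and Sanz-Alonso [9] obtain tracking guarantees with learned dynamics.

The closest work is experimental. Bocquet et al. [10] found that a learned filter carrying a single state can match a tuned ensemble Kalman filter. They conjectured that it learns a map from the state to the error covariance.

In this paper we prove that the information discarded by RHPG is asymptotically negligible.

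1. From an uninformative start, inexact forward dynamic programming attains the Bayes error with the exact leading constant, uniformly in time (Theorem 3.2). Its updates approach a Kalman update whose covariance is a function of the current estimate. This proves a small-noise form of the conjecture in [10], for models with process noise.
2. With the two-point oracle of [1], zeroth-order PG achieves this guarantee over an infinite horizon from polynomially many samples (Theorem 4.2).
3. Without invertibility, every filter in the trained class can lose a constant factor (Proposition 3.3).

To our knowledge, this is the first global guarantee that model-free policy search attains the Bayes error, to leading order, on a general class of nonlinear systems.

### 1.1 Notations

We write $|z|$ for the Euclidean norm and $|z|_Q^2=z^\top Qz$. The spectral, Frobenius and $|\cdot|_P$-induced matrix norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_P$. The norm $\|Q\|_{C^\alpha}$ of a matrix field is its supremum plus its $\alpha$-Hölder constant. The $j$th iterate of $f$ is $f^j$, and psd means positive semidefinite.

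The positive constants $c$ and $\beta$ may change from line to line. They depend on the data in the assumptions, and never on $\sigma$, $\epsilon$ or $t$. We write $a\lesssim b$ for $a\le cb$.

## 2. Preliminaries

### 2.1 Infinite-Horizon Nonlinear Filtering

Consider
$$x_{t+1}=f(x_t)+\sigma w_t,\qquad y_t=g(x_t)+\sigma v_t,\tag{2.1}$$
with $x_t\in\mathbb R^n$, $y_t\in\mathbb R^m$ and $\sigma\in(0,1)$. The variables $x_0$, $w_t\sim\mathcal N(0,W)$ and $v_t\sim\mathcal N(0,V)$ are mutually independent, and $W,V>0$.

A filter computes $\hat x_t$ from $y_0,\dots,y_{t-1}$. Its costs are
$$J_t=\mathbb E|x_t-\hat x_t|^2,\qquad \mathcal J_\infty=\limsup_{N\to\infty}\frac1N\sum_{t<N}J_t .$$
Both are minimized by the Bayes filter $\hat x_t^*=\mathbb E[x_t\mid y_0,\dots,y_{t-1}]$, whose costs we denote by $J_t^*$ and $\mathcal J_\infty^*$. Note that $J_t^*\ge\sigma^2\operatorname{Tr}W$ for $t\ge1$.

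### 2.2 Smoothness and Detectability

**Assumption 2.1.** The map $f$ is a bijection of $\mathbb R^n$ with Lipschitz inverse. For some integer $s\ge1$, the derivatives of $f$ and $g$ of orders $1,\dots,s+1$ are continuous and bounded.

**Assumption 2.2.** There is a nonempty closed set $\mathcal X\subseteq\mathbb R^n$, with distance function $d_{\mathcal X}$, such that:

(a) $\|x_0-\bar x_0\|_{L^2}\le c_0$ for a given vector $\bar x_0$, and $\sup_t\|d_{\mathcal X}(x_t)\|_{L^q}\le c_q\sigma$ for every finite $q\ge1$.

(b) There are an integer $k\ge1$, a matrix $P>0$, and numbers $\gamma\in(0,1)$ and $\kappa>0$ such that, with $\mathbf g=(g,g\circ f,\dots,g\circ f^{k-1})$,
$$|f^k(x)-f^k(z)|_P^2\le\gamma^2|x-z|_P^2+\kappa^2|\mathbf g(x)-\mathbf g(z)|^2\tag{2.2}$$
whenever $d_{\mathcal X}(x),d_{\mathcal X}(z)<1$.

The law of $x_0$ may depend on $\sigma$, so it may be stationary. The initial error is of order one. The choice $\mathcal X=\mathbb R^n$ allows unbounded trajectories.

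Condition (2.2) is an exponential form of incremental detectability [11]. It holds with $P=I$ and some $k$ whenever, for some $\lambda<1$ and all $t$,
$$|f^t(x)-f^t(z)|\lesssim\lambda^t|x-z|+\sum_{j<t}|g(f^j(x))-g(f^j(z))|$$
on the same set. The examples in Section 5 have $k=1$.

## 3. Receding-Horizon Policy Gradient

### 3.1 Nonlinear Filtering with a State-Dependent Riccati Equation

Let $C(x)=Dg(x)$ and $A(x)=(1-d_{\mathcal X}(x))_+Df(x)$, so that $A=Df$ on $\mathcal X$. With $A$ and $C$ evaluated at $x$, define
$$\mathcal R_x(S)=ASA^\top-ASC^\top(V+CSC^\top)^{-1}CSA^\top+W .$$
The algebraic Riccati equation is replaced by
$$\Sigma^*(f(x))=\mathcal R_x(\Sigma^*(x)).\tag{3.1}$$

**Theorem 3.1.** Under Assumptions 2.1 and 2.2, equation (3.1) has a unique bounded psd solution, and this solution is Hölder continuous. For small $\sigma$ and all $t\ge c\log\sigma^{-1}$,
$$J_t^*\ge\sigma^2\,\mathbb E\operatorname{Tr}\Sigma^*(x_t)-c\sigma^{2+\beta}.\tag{3.2}$$

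The proof is in Appendix A. The covariance can be a function of the state because the state of an invertible system determines its past orbit. Solving a Riccati equation along the past is a known construction [12, 13], and (3.2) is in the spirit of [3]. We need a version with a rate that is uniform in time.

The associated gain and update are
$$L^*=A\Sigma^*C^\top(V+C\Sigma^*C^\top)^{-1},\qquad F^*(z,y)=f(z)+L^*(z)\,(y-g(z)).$$
The algorithm has access to none of these objects.

### 3.2 Algorithm Design

The filter starts at $\hat x_0=\bar x_0$ and updates by $\hat x_{t+1}=F_t(u_t)$, where
$$u_t=(\hat x_t,y_t)\ \text{ if }k=1,\qquad u_t=(\hat x_t,\hat x_{t-k+1},y_{t-k+1},\dots,y_t)\ \text{ if }k>1.$$
Entries with negative indices are zero. The dimension $p$ of $u_t$ does not depend on $\sigma$ or $\epsilon$.

Set $r=\sigma^{1/s}$ and partition $\mathbb R^p$ into cubes of side $r$, called cells, centered at $r\mathbb Z^p$. Let $[u]$ be the center of the cell containing $u$. Let $\phi(u)$ list the monomials of degrees $1,\dots,s$ in $(u-[u])/r$. The class $\mathcal F_r$ consists of the piecewise polynomial maps
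$$F(u)=b([u])+\Theta([u])\,\phi(u),\qquad \|\Theta([u])\|_F\le\sqrt r.\tag{3.3}$$
For $k=s=1$, this is a gain-scheduled version of the linear filter in [1].

We also allow $r=0$, with $[u]=u$ and $\phi=0$. Then $\mathcal F_0$ contains all Borel maps. Throughout, $r\in\{0,\sigma^{1/s}\}$.

> **Algorithm 1 (nonlinear RHPG).** For $t=0,1,\dots$, keep $F_0,\dots,F_{t-1}$ fixed and choose $F_t\in\mathcal F_r$ to approximately minimize
> $$\mathcal C_t(F)=\mathbb E|x_{t+1}-F(u_t)|^2 .$$

Every stage is convex. For $r=0$, exact minimization gives $\hat x_{t+1}=\mathbb E[x_{t+1}\mid u_t]$.

The maps $F_t$ may depend on training randomness $\omega$, independent of the trajectory on which they are evaluated. In that case $\mathcal C_t$ is conditional on $\omega$, while $J_t$ averages over $\omega$.

### 3.3 Bias of Model-Free Receding-Horizon Filtering

Algorithm 1 makes two kinds of error: it solves each stage inexactly, and it compresses the measurement history at every step. Our main theorem bounds their combined effect.

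**Theorem 3.2.** Under Assumptions 2.1 and 2.2, there are $\sigma_0,\epsilon_0,c,\beta>0$ with the following property. Let $\sigma\le\sigma_0$ and $0\le\epsilon\le\epsilon_0$, and suppose that every stage satisfies
$$\mathbb E\,\mathcal C_t(F_t)\le(1+\epsilon)\,\mathbb E\min_{F\in\mathcal F_r}\mathcal C_t(F)+\epsilon\sigma^2 .\tag{3.4}$$
Then, for all $t\ge N_0:=\lceil c\log\sigma^{-1}\rceil$,
$$J_t\le\sigma^2\,\mathbb E\operatorname{Tr}\Sigma^*(x_t)+c(\epsilon+\sigma^\beta)\sigma^2,\tag{3.5}$$
$$J_t\le\big(1+c(\epsilon+\sigma^\beta)\big)J_t^*,\tag{3.6}$$
$$\mathbb E|F_t(u_t)-F^*(\hat x_t,y_t)|^2\le c(\epsilon+\sigma^\beta)\sigma^2 .\tag{3.7}$$

The comparison in (3.6) is with all filters, including those that know the model and retain every measurement. The stage tolerance does not shrink with the horizon. Inequality (3.7) gives convergence in policy.

The proof, in Appendix B, has three parts. First, a least-squares stage is nearly optimal for every quadratic weight determined by its input cell. With the weight $P$, this gives a global $O(\sigma^2)$ bound. Second, we rule out order-one errors of probability comparable to $\sigma^2$, which would change the leading constant. Third, we propagate state-dependent weights backward to obtain that constant.

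Invertibility is needed for the conclusion itself.

**Proposition 3.3.** There is a system with $n=m=3$ satisfying Assumptions 2.1 and 2.2 with $k=1$ and every $s$, except that $f$ is not invertible, for which the following holds. Fix $s\ge2$ and let $r=\sigma^{1/s}$. For small $\sigma$, every deterministic sequence of updates in $\mathcal F_r$ satisfies
$$\max\{J_t/J_t^*,\ J_{t+1}/J_{t+1}^*\}\ge1+c\qquad\text{for all }t\ge2 .$$

The construction is in Appendix D.

## 4. Convergence and Sample Complexity

Let $\mathcal X$ now be compact and let $r=\sigma^{1/s}$. The learner is given $\sigma$, $s$, $k$, the horizon $N_0$, and a radius $R\ge|\bar x_0|$ such that $|x|,|g(x)|\le R-1$ on $\mathcal X$. Constants may depend on $R$.

Call a cell *active* if it meets $[-2R,2R]^p$. We set $F=0$ on the other cells. The vector $\theta\in\mathbb R^d$ collects the coefficients $(b,\Theta)$ of the active cells, so $d\lesssim\sigma^{-p/s}$. Let $\mathcal K$ be the convex set on which $|b|\le R$ and $\|\Theta\|_F\le\sqrt r$ in every active cell. Put $B=\binom{p+s}{s}$.

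> **Algorithm 2 (two-point PG for stage $t$).** Set $\theta_0=0$. For $i=0,\dots,T-1$:
> 1. Draw $U$ uniformly from the unit sphere of $\mathbb R^d$.
> 2. From one fresh rollout, obtain the two numbers $\widehat{\mathcal C}^\pm=|x_{t+1}-F_{\theta_i\pm U}(u_t)|^2$.
> 3. Set $\theta_{i+1}=\operatorname{Proj}_{\mathcal K}\big(\theta_i-\tfrac{\eta d}{2}(\widehat{\mathcal C}^+-\widehat{\mathcal C}^-)U\big)$.
>
> Return $F_t=F_{\bar\theta}$, where $\bar\theta=T^{-1}\sum_{i<T}\theta_i$.

This is the oracle of [1], since the costs of earlier times cancel in the difference. The learner sees only scalar costs.

**Proposition 4.1.** Let $\epsilon\in(0,1]$, $\eta=\epsilon/(4dB)$ and $T=\lceil8R^2d^2\epsilon^{-2}\sigma^{-2}\rceil$. For small $\sigma$, using Algorithm 2 at every stage gives (3.4) with $\epsilon+c\sigma$ in place of $\epsilon$.

The proof is in Appendix C.

To filter indefinitely, train $2N_0$ stages. At deployment, start a new copy of the trained filter at each multiple of $N_0$, and report the copy whose age lies in $[N_0,2N_0)$. Before time $N_0$, report the first copy. At most two copies run at once, and no further cost evaluations are used.

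**Theorem 4.2.** Let Assumptions 2.1 and 2.2 hold, with $\mathcal X$ compact and $(x_t)$ stationary. For small $\sigma,\epsilon>0$, this procedure uses
$$O\big(\epsilon^{-2}\,\sigma^{-2-2p/s}\log\sigma^{-1}\big)$$
rollouts, each of length $O(\log\sigma^{-1})$. The deployed filter satisfies (3.6) for every $t\ge N_0$. With probability at least $1-\delta$ over training, the resulting filter has
$$\mathcal J_\infty\le\big(1+c(\epsilon+\sigma^\beta)/\delta\big)\,\mathcal J_\infty^* .$$

*Proof.* The number of rollouts is $2N_0T$. By stationarity, each copy sees a trajectory with the training law, and $\mathbb E\operatorname{Tr}\Sigma^*(x_t)$ is constant in $t$. Apply Proposition 4.1 and (3.5) at the age of the reporting copy, and (3.2) at the actual time. This gives (3.6).

For fixed $\omega$, the mean-square error is periodic after time $N_0$. Also, $J_t^*$ decreases to $\mathcal J_\infty^*$. The excess infinite-horizon cost is therefore a nonnegative function of $\omega$ with mean at most $c(\epsilon+\sigma^\beta)\mathcal J_\infty^*$. Markov's inequality finishes the proof. ∎

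If Assumption 2.1 holds for every $s$, the exponent $2+2p/s$ can be made arbitrarily close to $2$ in any fixed dimension. The constants depend on $p$ and $s$.

## 5. Examples

**Linear systems.** Let $f(x)=Ax$ and $g(x)=Cx$, with $A$ invertible and $(C,A)$ detectable. Then $\|A-KC\|_P<1$ for some $K$ and $P$. Young's inequality gives (2.2) with $k=1$ and $\mathcal X=\mathbb R^n$.

**Lorenz systems.** The Lorenz-96 model, and the Lorenz-63 model with classical parameters after a shift of origin, have the form [8]
$$\dot x=-\mathsf Dx+\mathsf B(x,x)+\mathsf f,\qquad x^\top\mathsf Dx\ge|x|^2,\quad x^\top\mathsf B(x,x)=0 .$$
Let $\mathcal X$ be the closed ball of radius $|\mathsf f|$, which contains the attractor. Multiply $\mathsf B$ by a smooth compactly supported cutoff equal to one on $\{d_{\mathcal X}\le2\}$, and let $f$ be the time-$h$ map.

Assumption 2.1 holds for every $s$. Since $\frac{d}{dt}|x|\le-|x|+|\mathsf f|$, we have $d_{\mathcal X}(x_{t+1})\le e^{-h}d_{\mathcal X}(x_t)+\sigma|w_t|$. This gives Assumption 2.2(a), both for $x_0\in\mathcal X$ and for the stationary law.

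Let $g(x)=Cx$ select coordinates. For Lorenz-63, observe only the first. The unobserved block of the Jacobian $\mathsf J$ of the vector field then has symmetric part $\operatorname{diag}(-1,-8/3)$. For Lorenz-96, let the unobserved sites be at mutual cyclic distance at least three. That block is then $-I$.

In both cases Young's inequality gives $e^\top\mathsf Je\le-\frac12|e|^2+c|Ce|^2$ on $\{d_{\mathcal X}\le1\}$. For small fixed $h$, it follows that
$$Df^\top Df\le(1-h/2)I+2ch\,C^\top C$$
on this convex set. Integrating along segments proves (2.2) with $k=1$. Theorems 3.2 and 4.2 thus apply with updates of the form $\hat x_{t+1}=F_t(\hat x_t,y_t)$.

## 6. Discussion and Future Directions

Our optimality statement concerns small noise. At fixed $\sigma$, the term $\sigma^\beta$ remains however many samples are used. We have not optimized $\beta$ or the sample bound, and the constants can grow exponentially with the dimension.

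The experiments in [10] use deterministic dynamics and measurement noise that is not small, so they lie outside our hypotheses. We also do not claim that the last learned map can be iterated forever. The bound (3.7) holds under the training distribution, and the infinite-horizon guarantee uses two staggered copies. Learning a single time-invariant update with the same guarantee is a natural next problem.

## 7. Conclusion

The forward principle of optimality behind RHPG extends, to leading order in the noise, to invertible and detectable nonlinear systems. A sequence of convex one-step problems, solved from scalar costs, attains the accuracy of the Bayes filter without propagating any representation of uncertainty.

## Appendix

### A. Proof of Theorem 3.1

We start with a form of Douglas's factorization lemma.

**Lemma A.1.** If $\mathbf A^\top P\mathbf A\le\gamma^2P+\kappa^2\mathbf C^\top\mathbf C$, there is $K$ with $\|P^{1/2}K\|\le\kappa$ and $\|\mathbf A-K\mathbf C\|_P\le\gamma$.

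*Proof.* The map $(\gamma P^{1/2}e,\kappa\mathbf Ce)\mapsto P^{1/2}\mathbf Ae$ is a linear contraction on a subspace. Extend it by zero on the orthogonal complement to a contraction $[D_1\ D_2]$. Take $K=\kappa P^{-1/2}D_2$, so that $P^{1/2}(\mathbf A-K\mathbf C)=\gamma D_1P^{1/2}$. ∎

Letting $z\to x$ in (2.2) shows that the lemma applies to $(Df^k(x),D\mathbf g(x))$ when $d_{\mathcal X}(x)<1$.

**Existence.** Set $\Sigma_0=0$ and $\Sigma_{j+1}(f(x))=\mathcal R_x(\Sigma_j(x))$. Recall that
$$\mathcal R_x(S)=\min_L\big[(A-LC)S(A-LC)^\top+LVL^\top\big]+W\tag{A.1}$$
in the psd order, with the minimum attained at the Kalman gain. Hence $\mathcal R_x$ is monotone and $\Sigma_j$ increases with $j$.

Consider the linear system
$$X_{i+1}=A(f^i(x))X_i+w_i,\qquad Y_i=C(f^i(x))X_i+v_i .\tag{A.2}$$
Put $\chi_i=\prod_{l<i}(1-d_{\mathcal X}(f^l(x)))_+$. The $k$-step transition matrix is $\mathbf A=\chi_kDf^k(x)$. The observation matrix $\mathbf C$ has blocks $\chi_iD(g\circ f^i)(x)$ for $i<k$. We have $\chi_k\le\chi_i\le1$, and $\chi_k=0$ if $d_{\mathcal X}(x)\ge1$. Thus Lemma A.1 applies to $(\mathbf A,\mathbf C)$ for every $x$.

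If $X_0\sim\mathcal N(0,\Sigma_j(x))$, the Kalman prediction of $X_k$ has error covariance $\Sigma_{j+k}(f^k(x))$. Comparing it with the estimate $K(Y_0,\dots,Y_{k-1})$ gives
$$\operatorname{Tr}P\Sigma_{j+k}(f^k(x))\le\gamma^2\operatorname{Tr}P\Sigma_j(x)+c .$$
So $\Sigma_j$ increases to a bounded solution $\Sigma^*\ge W$ of (3.1).

**Uniqueness and regularity.** Choose $\lambda\in(0,1)$ with $W\ge(1-\lambda^2)\Sigma^*$ everywhere. Let $M_j=A-L_jC$, where $L_j$ is the gain for $\Sigma_j$. For any bounded psd solution $\Sigma$, (A.1) gives
$$M_j\Sigma_jM_j^\top\le\lambda^2\,\Sigma_{j+1}\circ f,\qquad 0\le(\Sigma-\Sigma_{j+1})\circ f\le M_j(\Sigma-\Sigma_j)M_j^\top .$$
Induction from $\Sigma_1=W$ yields $\Sigma-\Sigma_j\le c\lambda^{2j}\Sigma_j$ for $j\ge1$. Therefore $\Sigma=\Sigma^*$ and $\|\Sigma^*-\Sigma_j\|\lesssim\lambda^{2j}$.

The map $(x,S)\mapsto\mathcal R_x(S)$ is Lipschitz for bounded psd $S$, and $f^{-1}$ is Lipschitz. Hence $\operatorname{Lip}\Sigma_j\le\Lambda^j$ for a constant $\Lambda\ge\max\{2,\operatorname{Lip}f\}$. It follows that
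$$\|\Sigma^*(x)-\Sigma^*(z)\|\lesssim\lambda^{2j}+\Lambda^j|x-z| .$$
For $|x-z|\le1$, choose $\Lambda^j$ comparable to $|x-z|^{-1/2}$. This proves Hölder continuity.

**Lower bound.** Let $\ell=\lfloor\log\sigma^{-1}/(4\log\Lambda)\rfloor$ and $t\ge\ell$. Reveal $a_0=x_{t-\ell}$ to the estimator. This can only reduce the optimal error, and it makes the measurements before time $t-\ell$ irrelevant. Define
$$a_i=f^i(a_0),\qquad X_i=\frac{x_{t-\ell+i}-a_i}{\sigma},\qquad Y_i=\frac{y_{t-\ell+i}-g(a_i)}{\sigma}.$$
Then $X_0=0$ and $\|X_i\|_{L^4}\lesssim\Lambda^i$. Given $a_0$, these variables obey (A.2) at $x=a_0$, with additional drifts of size at most
$$c\big(\sigma|X_i|+d_{\mathcal X}(a_i)\big)|X_i|\lesssim\big(\sigma|X_i|+d_{\mathcal X}(x_{t-\ell+i})\big)|X_i| .$$
By the chain rule for relative entropy and $W,V>0$, the divergence of their conditional law from the law of (A.2) has mean at most $c\sigma^2\Lambda^{4\ell}\le c\sigma$. By Pinsker's inequality, the mean total variation distance is at most $c\sigma^{1/2}$.

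Under (A.2), $X_\ell$ is a linear function of $Y_0,\dots,Y_{\ell-1}$ plus an independent vector $E\sim\mathcal N(0,\Sigma_\ell(a_\ell))$. Anderson's inequality states that, among balls of a given radius, a centered Gaussian measure gives the most mass to the centered one. So every estimator $\hat X$ satisfies, in the linear model,
$$\mathbb E\min\{|X_\ell-\hat X|^2,\sigma^{-1/4}\}\ge\mathbb E\min\{|E|^2,\sigma^{-1/4}\}\ge\operatorname{Tr}\Sigma_\ell(a_\ell)-c\sigma^{1/4}.$$
Returning to the true law changes the left side by at most $c\sigma^{1/4}$ on average over $a_0$. Finally,
$$\mathbb E\|\Sigma_\ell(a_\ell)-\Sigma^*(x_t)\|\lesssim\lambda^{2\ell}+\sigma\Lambda^\ell\,\mathbb E|X_\ell|\lesssim\sigma^\beta .$$
This proves (3.2). ∎

We record a consequence for later use. Put $M=A-L^*C$ and define
$$(\mathcal TQ)(x)=M(x)^\top Q(f(x))M(x),\qquad Q_j=\mathcal T^jI .$$
Equation (3.1) becomes
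$$\Sigma^*\circ f=M\Sigma^*M^\top+L^*VL^{*\top}+W.\tag{A.3}$$

**Lemma A.2.** For some $\alpha\in(0,1]$, the fields $\Sigma^*,L^*,M$ have finite $C^\alpha$ norm, and $\|Q_j\|_{C^\alpha}\lesssim\lambda^j$.

*Proof.* The three fields are bounded and Hölder with a common exponent $\alpha_0$. By (A.3), $M\Sigma^*M^\top\le\lambda^2\Sigma^*\circ f$. Iterating and using $W\le\Sigma^*\le cI$ gives $\sup\|Q_j\|\lesssim\lambda^{2j}$. The recursion for $Q_j$ bounds its $\alpha_0$-Hölder constant by $c^j$. For $a\in(0,1)$, therefore,
$$\|Q_j(x)-Q_j(z)\|\lesssim\lambda^{2j(1-a)}c^{ja}|x-z|^{a\alpha_0}.$$
Take $a$ small enough that $\lambda^{2(1-a)}c^a\le\lambda$, and set $\alpha=a\alpha_0$. ∎

### B. Proof of Theorem 3.2

Write
$$e_t=x_t-\hat x_t,\qquad \zeta=\epsilon+\sigma^\beta,\qquad \delta_t=J_{t+1}-\mathbb E\min_{\mathcal F_r}\mathcal C_t .$$
Let $\mathcal G_t$ be the sigma-field generated by $\omega$ and $[u_t]$.

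A *competitor* is a map $F'$ of the form (3.3) with finite cost and $\|\Theta'\|_F\lesssim r$. It belongs to $\mathcal F_r$ for small $\sigma$. We denote its error by $e'=x_{t+1}-F'(u_t)$.

Suppose a function has derivatives of orders $1,\dots,s+1$ bounded by $c$. Its degree-$s$ Taylor polynomial at a cell center has $\|\Theta'\|_F\lesssim r$, and its error on that cell is at most $cr^{s+1}=cr\sigma$. For $r=0$, this polynomial is just the value at the point.

**Step 1: a stage is nearly optimal for every weight.**

**Lemma B.1.** We have $\mathbb E|\mathbb E[e_{t+1}\mid\mathcal G_t]|^2\le\delta_t$. For every competitor and every $\mathcal G_t$-measurable matrix $0\le Q\le I$,
$$\mathbb E|e_{t+1}|_Q^2\le\mathbb E|e'|_Q^2+cr\,\mathbb E|e'|^2+\delta_t .\tag{B.1}$$

*Proof.* Adding $\mathbb E[e_{t+1}\mid\mathcal G_t]$ to $b$ stays within $\mathcal F_r$ and lowers the cost by the mean square of that vector. This proves the first claim.

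For the second, condition on $\mathcal G_t$ and let $\mathcal E_Q(F)$ be the conditional mean of $|x_{t+1}-F(u_t)|_Q^2$. Let $F^\circ=(b^\circ,\Theta^\circ)$ minimize $\mathcal E_I$ subject to $\|\Theta\|_F^2\le r$. For $r>0$, Slater's condition provides a multiplier $\mu\ge0$ with $\mu\|\Theta^\circ\|_F^2=\mu r$ such that $F^\circ$ minimizes $\mathcal L_I$ without constraints, where
$$\mathcal L_Q(F)=\mathcal E_Q(F)+\mu\operatorname{Tr}(\Theta^\top Q\Theta).$$
For $r=0$, take $\mu=0$.

The gradient of $\mathcal L_Q$ in $[b\ \ \Theta]$ is $Q$ times that of $\mathcal L_I$, so it also vanishes at $F^\circ$. Therefore
$$\mathcal L_Q(F)-\mathcal L_Q(F^\circ)=\mathbb E\big[|(F-F^\circ)(u_t)|_Q^2\mid\mathcal G_t\big]+\mu\|Q^{1/2}(\Theta-\Theta^\circ)\|_F^2 ,$$
which is nonnegative and monotone in $Q$. It follows that
$$\mathcal E_Q(F_t)\le\mathcal L_Q(F^\circ)+\mathcal L_I(F_t)-\mathcal L_I(F^\circ)\le\mathcal L_Q(F')+\mathcal E_I(F_t)-\mathcal E_I(F^\circ).$$
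The last step also uses $\mu\|\Theta_t\|_F^2\le\mu r=\mu\|\Theta^\circ\|_F^2$.

Moreover, $\mu r\le\mathcal L_I(F^\circ)\le\mathcal E_I(F')+c\mu r^2$, so $\mu r\le2\mathcal E_I(F')$ for small $\sigma$. Hence $\mathcal L_Q(F')\le\mathcal E_Q(F')+cr\,\mathcal E_I(F')$. Taking expectations proves (B.1). ∎

**Step 2: global convergence to error of order $\sigma$.** For $t\ge k-1$, put $\tau=t-k+1$, $\mathbf y_t=(y_\tau,\dots,y_t)$ and
$$\xi_t=1+\sum_{j=\tau}^t\big(|w_j|+|v_j|+d_{\mathcal X}(x_j)/\sigma\big).$$
Each moment of $\xi_t$ is bounded uniformly in $t$ and $\sigma$, and
$$|x_{t+1}-f^k(x_\tau)|+|\mathbf y_t-\mathbf g(x_\tau)|\lesssim\sigma\xi_t .$$

Let $\Gamma=\{(x,\mathbf g(x)):x\in\mathcal X\}$. By (2.2), the map $(x,\mathbf g(x))\mapsto f^k(x)$ on $\Gamma$ is 1-Lipschitz from the norm $(\gamma^2|z|_P^2+\kappa^2|\mathbf y|^2)^{1/2}$ to $|\cdot|_P$. Kirszbraun's theorem extends any Lipschitz map from a subset of one Hilbert space into another to the whole space, with the same constant. Let $G$ be such an extension. Since $|G(x,\mathbf g(x))-f^k(x)|\lesssim d_{\mathcal X}(x)$,
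$$|x_{t+1}-G(\hat x_\tau,\mathbf y_t)|_P\le\gamma|e_\tau|_P+c\sigma\xi_t .\tag{B.2}$$

We claim that some competitor satisfies
$$|e'|_P\le(\gamma+cr^{1/4})|e_\tau|_P+c\sigma\xi_t .\tag{B.3}$$
For $r=0$, use $G$. For $r>0$, let $\bar u=(\bar z,\bar{\mathbf y})$ be the components of $[u_t]$ corresponding to $(\hat x_\tau,\mathbf y_t)$. We define the competitor cell by cell.

*Cells with $\operatorname{dist}(\bar u,\Gamma)>\sqrt r$.* Use the constant $G(\bar u)$, which adds at most $cr$ to (B.2). The point $(\hat x_\tau,\mathbf y_t)$ is within $cr$ of $\bar u$ and within $c(|e_\tau|+\sigma\xi_t)$ of $\Gamma$. For small $r$ this forces $r\lesssim\sqrt r\,(|e_\tau|+\sigma\xi_t)$, and (B.3) follows.

*Cells with $\operatorname{dist}(\bar u,\Gamma)\le\sqrt r$.* Here $d_{\mathcal X}(\bar z)<1$. Take $K$ from Lemma A.1 for $(Df^k(\bar z),D\mathbf g(\bar z))$, and use the Taylor polynomial of
$$\Psi(z,\mathbf y)=f^k(z)+K(\mathbf y-\mathbf g(z)).$$
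Then
$$e'=(f^k-K\mathbf g)(x_\tau)-(f^k-K\mathbf g)(\hat x_\tau)+O(\sigma\xi_t).$$
If $|e_\tau|\le r^{1/4}$, the Jacobian of $f^k-K\mathbf g$ has $P$-norm at most $\gamma+cr^{1/4}$ on the segment from $\hat x_\tau$ to $x_\tau$, which gives (B.3). Suppose instead that $|e_\tau|>r^{1/4}$. The map $\Psi-G$ is Lipschitz and vanishes on $\Gamma$, so on this cell $|\Psi-G|\lesssim\sqrt r\le r^{1/4}|e_\tau|$. Now (B.2) gives (B.3).

By (3.4), $\delta_t\le\epsilon(\sigma^2+\mathbb E|e'|^2)$. Applying (B.1) with $Q=P/\|P\|$ gives
$$\mathbb E|e_{t+1}|_P^2\le(1+cr+c\epsilon)\,\mathbb E|e'|_P^2+c\epsilon\sigma^2 .$$
For small $\sigma$ and $\epsilon$, this and (B.3) imply
$$(\mathbb E|e_{t+1}|_P^2)^{1/2}\le\tfrac{1+\gamma}{2}\,(\mathbb E|e_{t+1-k}|_P^2)^{1/2}+c\sigma .$$
For $t<k$, comparison with the constant estimate $f^t(\bar x_0)$ gives $J_t\lesssim1$. Hence, for some $t_1=O(\log\sigma^{-1})$ with $t_1\ge k$,
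$$J_t\lesssim\sigma^2,\qquad \delta_t\lesssim\epsilon\sigma^2\qquad(t\ge t_1).\tag{B.4}$$

**Step 3: large errors contribute little.** Let $\psi(a)=a^2\min\{1,a^\alpha\}$.

**Lemma B.2.** There is $t_2=O(\log\sigma^{-1})$, with $t_2\ge t_1$, such that $\mathbb E\psi(|e_t|)\lesssim\zeta\sigma^2$ for all $t\ge t_2$.

*Proof.* In this proof, $L^q$ norms are based on $|\cdot|_P$. Set $\varrho=\sigma^{1/(2s)}$ and $q=24s$. The operator $\Pi=\mathrm{Id}-\mathbb E[\,\cdot\mid\mathcal G_t]$ has norm at most $1$ on $L^2$ and at most $2$ on $L^q$.

With $\bar u$ as in Step 2 (also for $r=0$), both $G(\bar u)$ and the offset $b_t([u_t])$ are $\mathcal G_t$-measurable. Thus
$$e_{t+1}=\Pi e''+\mathbb E[e_{t+1}\mid\mathcal G_t],\qquad e''=x_{t+1}-G(\bar u)-\Theta_t([u_t])\phi(u_t).$$
By (B.2) and $\|\Theta_t\|_F\le\sqrt r\le\varrho$,
$$|e''|_P\le\gamma|e_\tau|_P+c\varrho\xi_t .$$

Suppose $t\ge t_1$ and $e_\tau=e_\tau^{(1)}+e_\tau^{(2)}$. Put $U_1=\gamma|e_\tau^{(1)}|_P+c\varrho\xi_t$ and $U_2=\gamma|e_\tau^{(2)}|_P$. Split $e''$ into the two parts $e''U_i/(U_1+U_2)$, whose $P$-norms are at most $U_i$. Apply $\Pi$ to each part, and add $\mathbb E[e_{t+1}\mid\mathcal G_t]$ to the second. By Lemma B.1 and (B.4), this gives $e_{t+1}=e_{t+1}^{(1)}+e_{t+1}^{(2)}$ with
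$$\|e_{t+1}^{(1)}\|_{L^q}\le2\|e_\tau^{(1)}\|_{L^q}+c\varrho,\qquad \|e_{t+1}^{(2)}\|_{L^2}\le\gamma\|e_\tau^{(2)}\|_{L^2}+c\sqrt\epsilon\,\sigma .$$

Let $j=\lfloor\frac12\log_2\varrho^{-1}\rfloor$ and $t_2=t_1+jk$. For any $t\ge t_2$, start at time $t-jk$ with $e^{(1)}=0$ and apply this construction $j$ times. We obtain
$$\|e_t^{(1)}\|_{L^q}\lesssim2^j\varrho\le\varrho^{1/2},\qquad \|e_t^{(2)}\|_{L^2}^2\lesssim(\gamma^{2j}+\epsilon)\sigma^2\lesssim\zeta\sigma^2 .$$
Either $|e_t|\le\varrho^{1/4}$, or $|e_t|\le2|e_t^{(2)}|$, or $\varrho^{1/4}<|e_t|\le2|e_t^{(1)}|$. Consequently
$$\psi(|e_t|)\le\varrho^{\alpha/4}|e_t|^2+4|e_t^{(2)}|^2+\varrho^{-(q-2)/4}\,|2e_t^{(1)}|^q .$$
The last term has mean at most $c\varrho^{q/4}=c\sigma^3$, and the first two have mean at most $c\zeta\sigma^2$. ∎

**Step 4: the leading constant.** For a psd matrix field $Q$, define
$$\Delta_t(Q)=\mathbb E|e_t|^2_{Q(x_t)}-\sigma^2\,\mathbb E\operatorname{Tr}\big(Q(x_t)\Sigma^*(x_t)\big).$$
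We prove that, for $t\ge t_2$,
$$\Delta_{t+1}(Q)\le\Delta_t(\mathcal TQ)+c\|Q\|_{C^\alpha}\,\zeta\sigma^2 .\tag{B.5}$$
By homogeneity, assume $\|Q\|_{C^\alpha}=1$. Put
$$Z=|e_t|+|e_{t+1}|+\sigma\xi_t,\qquad H=\min\{1,Z^\alpha\}+r^\alpha .$$
Since $\psi(a+b)\le8(\psi(a)+\psi(b))$, Lemma B.2 and (B.4) give
$$\mathbb EZ^2\lesssim\sigma^2,\qquad \mathbb E[Z^2H]\lesssim\zeta\sigma^2.\tag{B.6}$$

Let $z_t$ be the component of $[u_t]$ corresponding to $\hat x_t$. As competitor, use on each cell the Taylor polynomial of $(z,y)\mapsto f(z)+L^*(z_t)(y-g(z))$. Its error is
$$e'=f(x_t)-f(\hat x_t)+\sigma w_t-L^*(z_t)\big(g(x_t)-g(\hat x_t)+\sigma v_t\big)+O(r\sigma).$$
Linearizing $f$ and $g$ at $x_t$ costs at most $c|e_t|\min\{1,|e_t|\}$. Also, $\|Df(x_t)-A(x_t)\|\lesssim H$ and $\|L^*(z_t)-L^*(x_t)\|\lesssim H$. Hence
$$|e'-\tilde e|\lesssim ZH,\qquad \tilde e:=M(x_t)e_t+\sigma\big(w_t-L^*(x_t)v_t\big),\tag{B.7}$$
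and $|\tilde e|+|e'|\lesssim Z$.

The matrices $Q(x_{t+1})$, $Q(f(x_t))$ and $Q(f(z_t))$ differ by at most $cH$, and the last is $\mathcal G_t$-measurable. Apply (B.1) with that weight and use (B.4), (B.6) and (B.7):
$$\mathbb E|e_{t+1}|^2_{Q(x_{t+1})}\le\mathbb E|\tilde e|^2_{Q(f(x_t))}+c\zeta\sigma^2 .$$
The pair $(w_t,v_t)$ is independent of $(x_t,e_t)$, so (A.3) gives the identity
$$\mathbb E|\tilde e|^2_{Q(f(x_t))}=\Delta_t(\mathcal TQ)+\sigma^2\,\mathbb E\operatorname{Tr}\big((Q\Sigma^*)(f(x_t))\big).\tag{B.8}$$
Replacing $f(x_t)$ by $x_{t+1}$ in the last term costs $O(\sigma^{2+\alpha})$. This proves (B.5).

We now telescope, as in a performance-difference argument [14]. By Lemma A.2 and (B.4), for $i\in\{0,1\}$,
$$\Delta_t(Q_i)\le\Delta_{t_2}(Q_{i+t-t_2})+c\zeta\sigma^2\sum_{j\ge0}\|Q_j\|_{C^\alpha}\le c(\lambda^{t-t_2}+\zeta)\sigma^2 .$$
Choose $N_0=O(\log\sigma^{-1})$ so that $\lambda^{N_0-t_2}\le\sigma$ and (3.2) applies for $t\ge N_0$. The case $i=0$ is (3.5). Combining it with (3.2) and $J_t^*\ge\sigma^2\operatorname{Tr}W$ gives (3.6).

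Finally, (B.7) also holds for the error $x_{t+1}-F^*(\hat x_t,y_t)$. By (B.8) with $Q=I$, the case $i=1$ and (3.2), this error has mean square at most $J_{t+1}^*+c\zeta\sigma^2$. The excess error of any estimate equals its mean-square distance from $\hat x^*_{t+1}$. Both $F_t(u_t)$ and $F^*(\hat x_t,y_t)$ are therefore within $c\zeta\sigma^2$ of $\hat x^*_{t+1}$ in mean square, which proves (3.7). ∎

### C. Proof of Proposition 4.1

We have $1+|\phi|^2\le B$. For small $\sigma$, it follows that $|\Theta\phi|\le1/2$, and every estimate produced by the algorithm has norm at most $2R$.

Take a minimizer of $\mathcal C_t$ in $\mathcal F_r$. Project each offset $b$ onto the ball of radius $R$, and set the map to zero on inactive cells. Consider the event that $|x_{t+1}|\le R-1/2$ and all measurements in $u_t$ have norm at most $2R$. On this event the cell is active and $|x_{t+1}-\Theta\phi|\le R$, so the modification does not increase the loss. By Assumption 2.2(a), the complement has probability $O(\sigma^6)$. The Cauchy–Schwarz inequality then gives
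$$\min_{\mathcal K}\mathcal C_t\le\min_{\mathcal F_r}\mathcal C_t+c\sigma^3.\tag{C.1}$$

The rest is the standard argument for smooth nonnegative losses [15]. Condition on the earlier stages, and let $\theta^\circ$ minimize $\mathcal C_t$ on $\mathcal K$. The sample loss $\widehat{\mathcal C}$ is quadratic in $\theta$, so the search direction is exactly $d\,\langle\nabla\widehat{\mathcal C}(\theta_i),U\rangle U$. Given $\theta_i$, its mean is $\nabla\mathcal C_t(\theta_i)$ and its second moment is $d\,\mathbb E|\nabla\widehat{\mathcal C}(\theta_i)|^2\le4dB\,\mathcal C_t(\theta_i)$.

Convexity and nonexpansiveness of the projection give
$$\mathbb E|\theta_{i+1}-\theta^\circ|^2\le\mathbb E|\theta_i-\theta^\circ|^2-2\eta\big[(1-\epsilon/2)\,\mathbb E\,\mathcal C_t(\theta_i)-\mathcal C_t(\theta^\circ)\big].$$
There are $d/(nB)$ active cells, so $|\theta^\circ|^2\le2R^2d/B$. Summing over $i$ and using Jensen's inequality,
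$$(1-\epsilon/2)\,\mathbb E\,\mathcal C_t(\bar\theta)\le\mathcal C_t(\theta^\circ)+\frac{4R^2d^2}{\epsilon T}\le\mathcal C_t(\theta^\circ)+\frac{\epsilon\sigma^2}{2}.$$
Since $(1-\epsilon/2)^{-1}\le1+\epsilon\le2$, the proposition follows from (C.1). ∎

### D. Proof of Proposition 3.3

**The system.** Write $x=(a,z)\in\mathbb C\times\mathbb R$ and $y=(y^a,y^z)$. Let $g(x)=x$, $W=V=I$ and
$$f(a,z)=\big(\chi(|a|)\,a^2/|a|^2,\ \ \nu(a)\sin z\big).$$
Here $\chi$ is smooth with values in $[0,1]$, vanishes near $0$, and equals $1$ on $[1/4,\infty)$. The function $\nu$ is a smooth function of $\operatorname{Re}a$ with values in $[0,1/2]$. It equals $0$ for $\operatorname{Re}a\le0$ and $1/2$ for $\operatorname{Re}a\ge1/2$. Take $a_0$ uniform on the unit circle and $z_0=0$.

Then $\|z_t\|_{L^q}\le c_q\sigma$. Assumption 2.2 holds with $k=1$ and $\mathcal X=\{|a|\le1,\ z=0\}$. The estimate $f(y_{t-1})$ shows that $J_t^*\lesssim\sigma^2$.

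All limits below are as $\sigma\to0$, uniformly in $t$ and in the filter. In one step, $a_t$ enters the disc $\{|a|<1/4\}$ from outside with probability at most $e^{-9/(32\sigma^2)}$. It leaves that disc with probability at least $\mathbb P(\sigma\mathcal N(0,1)>1/4)$. The ratio of these two numbers bounds $\mathbb P(|a_t|<1/4)$ and tends to zero. Hence $|a_t|\to1$ in probability.

The law of $(a_t,y_t^a)$ is rotation invariant, and the first component of $f$ is even in $a$. Therefore
$$(y_{t-1}^a,y_t^a)\ \text{ and }\ (-y_{t-1}^a,y_t^a)\ \text{ have the same law.}\tag{D.1}$$

**The filter's gain.** We may assume that both ratios in the proposition are at most $2$, so that $J_t,J_{t+1}\lesssim\sigma^2$. Let $\mathcal H$ be generated by $y_0,\dots,y_{t-1},y_t^a$, and let $F$ be the last component of $F_t$. Put
$$u'=(\hat x_t,y_t^a,0),\qquad u''=(y_t^a,0,y_t^a,0),\qquad K=\partial_{y^z}F(u'').$$
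The gain $K$ depends only on $y_t^a$. Within a cell, the first and second derivatives of $F$ are $O(r^{-1/2})$ and $O(r^{-3/2})$, and $r\ge\sigma^{1/2}$.

Let $\Omega\in\mathcal H$ be the event that $u'$ and $u''$ share a cell, $|u'-u''|\le\sigma^{0.9}$, and $|F(u')|\le1$. Then $\mathbb P(\Omega)\to1$, for three reasons:

- $\|u'-u''\|_{L^2}\lesssim\sigma$.
- The point $u''$ is within $\sigma^{0.9}=o(r)$ of a cell wall with probability $o(1)$, because $y_t^a$ has uniform angle and modulus near one.
- With probability tending to one, $F(u')=\hat z_{t+1}+O(r^{-1/2}|y_t^z|)$, and this tends to zero in probability.

On $\Omega\cap\{|y_t^z|\le\sigma^{0.9}\}$,
$$|\hat z_{t+1}-F(u')-Ky_t^z|\lesssim r^{-3/2}\sigma^{1.8}=o(\sigma).$$
The event $|y_t^z|>\sigma^{0.9}$ has probability smaller than any power of $\sigma$, and $F(u')+Ky_t^z$ has bounded fourth moment on $\Omega$. Thus
$$\mathbb E[(z_{t+1}-\hat z_{t+1})^2;\Omega]\ge\mathbb E[(z_{t+1}-F(u')-Ky_t^z)^2;\Omega]-o(\sigma^2).$$

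We also have $z_{t+1}=\nu(y_t^a)z_t+\sigma w_t^z+o(\sigma)$ in $L^2$. Let $S=\sigma^{-2}\operatorname{Var}(z_t\mid\mathcal H)$. Among estimates of $\nu(y_t^a)z_t+\sigma w_t^z$ that are affine in $y_t^z$ with $\mathcal H$-measurable coefficients, the best has slope
$$K^*=\nu(y_t^a)\,S/(1+S).$$
Using slope $K$ adds at least $\sigma^2(K-K^*)^2$ to the conditional error. Replacing $\hat z_{t+1}$ on $\Omega$ by the best affine estimate therefore shows that
$$J_{t+1}-J_{t+1}^*\ge\sigma^2\,\mathbb E[(K-K^*)^2;\Omega]-o(\sigma^2).\tag{D.2}$$

**The best gain depends on the preimage.** The events $E_\pm=\{|y_{t-1}^a\mp1|\le1/10\}$ belong to $\mathcal H$ and have equal probabilities, bounded away from zero. On both, $\nu(y_t^a)=1/2$ outside an event of probability $o(1)$. The variable $w_{t-1}^z$ is independent of $\mathcal H$ and $z_{t-1}$ jointly.

On $E_-$, we have $z_t=\sigma w_{t-1}^z+o(\sigma)$ in $L^2$. So $S\to1$ and $K^*\to1/4$ in probability there.

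On $E_+$, we have $z_t=\frac12z_{t-1}+\sigma w_{t-1}^z+o(\sigma)$ in $L^2$. Since $\operatorname{Var}(z_{t-1}\mid\mathcal H,x_{t-2})=\sigma^2/2$, we have $\operatorname{Var}(z_{t-1}\mid\mathcal H)\ge\sigma^2/2$. So $S\ge9/8-o(1)$ and $K^*\ge9/34-o(1)$ in probability there.

By (D.1), $K$ has the same conditional law on $E_+$ and $E_-$. Splitting at the midpoint of $1/4$ and $9/34$ gives
$$\mathbb P\big(|K-K^*|\ge1/200\big)\ge\mathbb P(E_+)-o(1).$$
By (D.2), $J_{t+1}-J_{t+1}^*\ge c\sigma^2$. Since $J_{t+1}^*\lesssim\sigma^2$, the proposition follows. ∎
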